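# The Cost of Multicollinearity in Selecting Correlated Random Effects: Minimax Bounds for Gaussian Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

**Keywords:** Linear mixed model; Multicollinearity; Random effects selection; Minimax lower bound; Correlation matrices

## Abstract

The Elastic Net has been proposed for selecting random effects whose covariates are highly correlated. We determine how much collinearity any selection method can tolerate. There are $m$ subjects with $n$ observations each, and $q$ standardized Gaussian covariates whose correlation matrix has smallest eigenvalue at least $\kappa$. Of these, $s\le q/2$ carry Gaussian random effects with a well-conditioned covariance $\Psi$. We assume $3\le n\le 1/\kappa$, a known error variance, and a fixed part of bounded variance.

For each fixed $\Psi$, exact selection under the least favorable design requires a number of subjects of order $\log q/(n\kappa)^2$ if some column of $\Psi$ satisfies the polygon inequality, and of order $\log q/(n\kappa)$ otherwise. One formula covers both cases, and its constants do not depend on $s$ when $n\ge54s$. Between the two sample sizes, as $q\to\infty$ and $n\kappa\to0$, the minimax number of selection errors converges to an integer: the largest number of columns of $\Psi$ that one correlation matrix can annihilate. The lower bounds hold even when $\Psi$ and the design distribution are known. The matching selector does not use $\Psi$. It uses the design covariance, which can be estimated once $mn\gtrsim q\log q$.

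## 1 Introduction

Linear mixed models (LMM) describe clustered and longitudinal data by letting some regression coefficients vary between subjects. Deciding which coefficients vary is a variable selection problem for a covariance matrix. Penalized methods for it were developed by Bondell et al. (2010), Ibrahim et al. (2011) and Fan and Li (2012), among others.

Sidi, Ritov and Ungar (2017) added a ridge term to the penalty and obtained the linear mixed model Elastic Net (LMMEN). Their aim was selection under multicollinearity in both the fixed and the random effects. Their theorems assume a positive definite Fisher information, and do not say how the sample size must grow as the design degenerates. Their collinear simulation scenario involves only the fixed effects.

This paper finds the limit that collinearity places on LMMEN and on every competitor. In ordinary regression, a smallest design eigenvalue $\kappa$ inflates the required sample size by $1/\kappa$. For random effects we show that the worst-case inflation is either $1/\kappa$ or $1/\kappa^2$. It is $1/\kappa^2$ exactly when, in some column of the true covariance $\Psi$, no entry is larger in absolute value than the sum of the absolute values of the others. We also find the exact asymptotic number of selection errors between the two sample sizes. These statements are for the Gaussian model of Section 2, under conditions C1 and C2 of Section 5.

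Weak correlation between the effects is enough to change the exponent. For $s$ equicorrelated effects the change occurs at correlation $1/(s-1)$. The covariance matrix used in the simulations of Sidi et al. is on the harder side.

Section 2 defines the model and reviews earlier work. Section 3 describes the relevant geometry, Section 4 constructs a selector, and Section 5 states the theorems. Section 6 treats the simulation covariance of Sidi et al., and Section 7 discusses limitations. Proofs are in the Appendix.

## 2 Model

For subjects $i=1,\dots,m$, let

$$y_i=X_i\beta+Z_ib_i+\epsilon_i,\qquad b_i\sim N(0,D),\qquad \epsilon_i\sim N(0,I_n). \tag{1}$$

The error variance is known and scaled to one. The rows $(x',z')$ of the matrices $(X_i,Z_i)$ are i.i.d. centered Gaussian vectors in $\mathbb R^{p+q}$. Designs, random effects and errors are independent. The covariance $\Sigma$ of $z$ belongs to

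$$\mathcal C(\kappa)=\{\Sigma:\ \Sigma_{ll}=1\text{ for all }l,\ \ \Sigma\succeq\kappa I_q\}.$$

A *correlation matrix* is a positive semidefinite matrix with unit diagonal. It may be singular.

The $s$ active effects have a positive definite covariance $\Psi$ and unknown positions. That is, for an injection $\pi:[s]\to[q]$ we have $D_{\pi(j)\pi(k)}=\Psi_{jk}$, and all other entries of $D$ are zero. The target is $S=\pi([s])$. We write $R_\pi=(\Sigma_{\pi(j)\pi(k)})_{j,k}$ for the correlation matrix of the active covariates.

For given $\Psi$, define the minimax error probability and Hamming risk

$$\mathcal E_m=\sup_{\Sigma\in\mathcal C(\kappa)}\inf_{\hat S}\sup P(\hat S\ne S),\qquad \mathcal H_m=\sup_{\Sigma\in\mathcal C(\kappa)}\inf_{\hat S}\sup E|\hat S\triangle S|.$$

The inner suprema are over $\pi$, $\beta$ and the Gaussian law of $x$ given $z$, subject to C1 below. The selector $\hat S$ may depend on $\Psi$ and $\Sigma$. Let $m^*$ be the smallest $m$ with $\mathcal E_m\le1/4$.

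For linear regression, Wainwright (2009) and Gao and Aragam (2025) determine the sample complexity of selection under correlated Gaussian designs. It is inversely proportional to a minimum conditional eigenvalue, apart from a term that does not involve the design. Our lower bound extends their use of Fano's inequality on nearly identical covariates.

Ramesh, Murthy and Tyagi (2019) give matching bounds for recovering the common support of random coefficient vectors. Their covariates and their coefficients are independent, so the interaction studied here does not arise.

Hermann and Holzmann (2021) prove selection consistency of the adaptive LASSO in random coefficient regression. They also observe that, with a binary regressor, correlation with the intercept can make the variance of a slope unidentifiable. This is the closest precedent we know for the cancellation behind our lower bound.

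Chen, Wang and Yu (2026) give finite-sample sufficient conditions for moment-based selection with an unstructured covariance, under irrepresentability and eigenvalue assumptions. We know of no earlier result that determines the exponent of $\kappa$ as a function of $\Psi$, or the limiting Hamming risk.

| Research | Coefficients | Design | Type of result |
|---|---|---|---|
| This paper | Random, correlated | Collinear | Matching rates; exact limiting Hamming risk |
| Gao and Aragam (2025) | Fixed | Collinear | Matching rates |
| Ramesh et al. (2019) | Random, independent | Isotropic | Matching rates |
| Hermann and Holzmann (2021) | Random, correlated | Eigenvalue condition | Identification; sufficient conditions |
| Chen et al. (2026) | Random, correlated | Irrepresentability | Sufficient conditions |

Table 1: Guarantees for support recovery.

## 3 Concealment of Random Effects by the Design

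For $v\in\mathbb R^s$ define

$$g(v)=(2\|v\|_\infty-\|v\|_1)_+,\qquad g(\Psi)=\min_j g(\Psi e_j).$$

The condition $g(v)=0$ is the polygon inequality: segments of lengths $|v_1|,\dots,|v_s|$ can be joined into a closed planar polygon. It holds exactly when some correlation matrix annihilates $v$. This fact is due to Ledermann (1940) and Delorme and Poljak (1993); see Saunderson et al. (2012, Theorem 3.4).

Call $J\subset[s]$ *concealable* if one $s\times s$ correlation matrix $R$ satisfies $R\Psi e_j=0$ for all $j\in J$. Let $h(\Psi)$ be the largest size of a concealable set. Since $\Psi$ is invertible, $h(\Psi)\le s-1$. In the terminology of Saunderson et al., the columns in $J$ span a realizable subspace, which is equivalent to an ellipsoid fitting condition.

The columns of $\Psi$ matter for the following reason. Put $v=\Psi e_j$. Replacing $\Psi$ by $\Psi-vv'/\Psi_{jj}$ removes effect $j$ and keeps all the others active. This changes the covariance of $y_i$ only through the combination of active covariates with coefficients $v$. If $Rv=0$, a design close to $R$ gives that combination variance of order $\kappa$, and the information is of order $\kappa^2$. If $g(v)>0$, no standardized design can make the combination small.

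**Proposition 1.**

*(a) $h(\Psi)\ge1$ if and only if $g(\Psi)=0$. If $\Psi$ has constant diagonal, this happens exactly when $\Psi$ is not strictly diagonally dominant.*

*(b) If $\Psi=(1-\varrho)I+\varrho\mathbf 1\mathbf 1'$ with $0<\varrho<1$, then $h(\Psi)=\max\{0,\lfloor(s+1-1/\varrho)/2\rfloor\}$.*

*(c) The maximum of $h(\Psi)$ over matrices with condition number at most $\gamma$ is $\lfloor s(\gamma-1)^2/(\gamma+1)^2\rfloor$.*

*(d) Let $r_s$ be the smallest integer $r\ge1$ with $r(r+1)/2\ge s$. Then $h(\Psi)\le s-r_s$ for Lebesgue-almost every $\Psi$, with equality on a set of positive measure.*

The number $s-r_s$, which is about $s-\sqrt{2s}$, is the Ledermann bound of factor analysis.

## 4 Selection via Variances and Cross-Covariances

The selector runs two tests for each candidate $j$. One estimates the variance $D_{jj}$ and the other estimates the vector $\Sigma De_j$. The second test is what achieves the rate $1/\kappa$. The construction combines debiasing (Zhang and Zhang, 2014), products of distinct observations on one subject (Ahn et al., 2012), and medians over blocks (Nemirovsky and Yudin, 1983).

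Set

$$\omega=\begin{cases}1,&n\ge54s,\\ s,&n<54s,\end{cases}\qquad \nu=\frac{\omega}{n\kappa},\qquad K=\lceil600\log q\rceil,\qquad B=\Big\lfloor\frac m{2K}\Big\rfloor .$$

Form $K$ main blocks and $K$ companion blocks of $B$ subjects each. For each subject in a main block, take three disjoint parts $(Z_i^{(t)},y_i^{(t)})$, $t=0,1,2$, each with $n_0=\lfloor n/3\rfloor$ rows. For a vector $u$ indexed by one block, write $|u|_r=(B^{-1}\sum_i|u_i|^r)^{1/r}$. Write $\langle u,u'\rangle$ for the sample covariance of two such vectors, with divisor $B-1$.

**Pilot fit.** If $n<54s$, put $\hat a_i=0$. Otherwise, for each $T\subset[q]$ of size $s$, regress $y_i^{(0)}$ on the columns $T$ of $Z_i^{(0)}$. Let $\hat a_{i,T}\in\mathbb R^q$ be the fitted vector and $r_{i,T}$ the residual sum of squares divided by $n_0$. Choose $\hat T$ to minimize the $\lceil0.9K\rceil$-th smallest of the $K$ block values $|r_{\cdot,T}|_4$. Put $\hat a_i=\hat a_{i,\hat T}$.

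**Debiasing.** If $\Sigma$ is known, put $\hat\Omega=\Sigma^{-1}$. Otherwise, in each main block use $\hat\Omega=(Bn-q-1)(\tilde Z'\tilde Z)^{-1}$, where $\tilde Z$ stacks the $Bn$ rows of its companion. For $j,k\in[q]$ and $t=1,2$, put

$$\xi_i^{(t)}=\hat a_{ij}+\frac1{n_0}e_j'\hat\Omega Z_i^{(t)\prime}\big(y_i^{(t)}-Z_i^{(t)}\hat a_i\big),\qquad \eta_i=\frac1{n_0}e_k'Z_i^{(2)\prime}y_i^{(2)}.$$

Let $M_j$ be the median of $\langle\xi^{(1)},\xi^{(2)}\rangle$ over the main blocks, and $M_{jk}$ the median of $\langle\xi^{(1)},\eta\rangle$.

**Thresholding.** With the constant $C_0$ of Lemma 4, select

$$\hat S=\Big\{j:\ |M_j|>C_0\nu/\sqrt B\ \text{ or }\ \max_k|M_{jk}|>C_0\sqrt{s\nu/B}\Big\}. \tag{2}$$

## 5 Finite-Sample Bounds and Asymptotics

We impose two conditions.

**C1** For some $L\ge1$, the eigenvalues of $\Psi$ lie in $[1/L,L]$, and $E(x'\beta)^2\le L$.

**C2** $3\le n\le1/\kappa$ and $q\ge\max(2s,32)$.

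Neither $p$ nor the sparsity of $\beta$ is restricted. Throughout, $C$ denotes a positive constant that depends only on $L$ and may change from line to line.

**Theorem 1.** *Assume C1 and C2, and let*

$$\theta=n\kappa\Big(n\kappa+\frac{g(\Psi)^2}{s}\Big).$$

*Then*

$$\frac{\log q}{120L^2\,\theta}\ \le\ m^*\ \le\ C\omega^2\,\frac{\log q}{\theta}.$$

The bounds match for every fixed $\Psi$. They also match uniformly in $s$ when $n\ge54s$.

**Theorem 2.** *Fix $\Psi$ and $L$. Let $q\to\infty$ and $n\kappa\to0$ under C1 and C2. Then*

$$\mathcal H_m\longrightarrow\begin{cases}s,& m\ll\dfrac{\log q}{n\kappa},\\[3mm] h(\Psi),&\dfrac{\log q}{n\kappa}\ll m\ll\dfrac{\log q}{(n\kappa)^2},\\[3mm] 0,& m\gg\dfrac{\log q}{(n\kappa)^2},\end{cases}$$

*where $a\ll b$ means $a/b\to0$.*

The upper bounds follow from a guarantee for each individual design.

**Theorem 3.** *Assume C1, C2 and $m\ge C\log q$. Suppose that $\Sigma$ is known, or that $mn\ge Cq\log q$. With probability at least $1-q^{-2}$, the selector (2) satisfies $\hat S\subset S$ and contains $\pi(j)$ for every $j$ such that*

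$$m\cdot\max\Big\{\frac{(n\kappa)^2}{\omega^2},\ \frac{n\kappa\,\|R_\pi\Psi e_j\|_\infty^2}{\omega s}\Big\}\ge C\log q. \tag{3}$$

Sidi et al. take $q=m^\delta$ with $\delta<1$. In that regime $mn\ge Cq\log q$ holds for large $m$, so knowledge of $\Sigma$ is not needed. For fixed $n$ and $\Psi$, the critical value of $\kappa$ is then of order $\log m/m$ if $g(\Psi)>0$, and of order $\sqrt{\log m/m}$ if $g(\Psi)=0$.

## 6 Case Study

The quadratic cost does not come only from confusing a covariate with its near copies. It is present when $q=s$ and the only question is whether one named effect exists. Selecting near copies as a group, as the Elastic Net is designed to do, therefore cannot remove it.

**Proposition 2.** *Let $v=\Psi e_j$, and let $R$ be a correlation matrix with $Rv=0$. Take $q=s$, $\beta=0$ and $\Sigma=(1-\kappa)R+\kappa I$. The laws of the data under $D=\Psi$ and under $D=\Psi-vv'/\Psi_{jj}$, in which effect $j$ is absent, are at total variation distance at most*

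$$\frac{\kappa\|v\|_2^2}{\Psi_{jj}}\sqrt{\frac{mn(n+2)}8}.$$

Consider the simulation covariance of Sidi et al., together with one correlation matrix:

$$\Psi=\begin{pmatrix}9&4.8&0.6\\4.8&4&1\\0.6&1&1\end{pmatrix},\qquad R=\begin{pmatrix}1&-0.3&-0.3\\-0.3&1&-0.82\\-0.3&-0.82&1\end{pmatrix}.$$

We use $\Psi$ as the covariance of three slopes; in their simulations the first effect is an intercept.

Here $R\Psi e_3=0$, so $g(\Psi)=0$. Concealing two effects would require a rank-one matrix $\varepsilon\varepsilon'$, with $\varepsilon\in\{\pm1\}^3$ and two coordinates of $\Psi\varepsilon$ equal to zero. The last two coordinates never vanish, so $h(\Psi)=1$. In the middle regime of Theorem 2, every method therefore makes at least $1-o(1)$ errors on average in the worst case. This includes LMMEN under any choice of its four tuning parameters.

At their baseline sample size $m=30$, $n=5$, and with $\kappa=0.01$, the bound of Proposition 2 is below $0.28$. No level $0.05$ test for the third effect has power $0.33$, although that effect has the same variance as the errors.

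## 7 Discussion

The difficulty of selecting random effects under collinearity depends on the off-diagonal entries of their covariance. When $g(\Psi)>0$ and $n\kappa$ is small, the relevant sample size is the number of observations $mn$. When $g(\Psi)=0$ it is $mn^2$, so enlarging clusters is more useful than adding subjects, up to $n\approx1/\kappa$.

The results are worst-case over designs. By (3), the quadratic cost can arise only when $R_\pi$ nearly annihilates a column of $\Psi$. We have treated centered Gaussian covariates, which excludes a random intercept. The selector is a device for proving sharpness, and its constants have not been optimized. Two cases remain open: the exact dependence on $s$ when $n<54s$, and unknown $\Sigma$ when $mn$ is below order $q\log q$.

## A Appendix: Proofs

### A.1 Geometry

**Lemma 1.** *Let $v\in\mathbb R^s$. Every correlation matrix $R$ satisfies $\|Rv\|_\infty\ge g(v)$. Some correlation matrix $R$ satisfies $\operatorname{dist}(v,\ker R)=g(v)/\sqrt s$.*

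*Proof.* Choose $k$ with $|v_k|=\|v\|_\infty$. Since $|R_{kl}|\le1$, we have $|(Rv)_k|\ge|v_k|-\sum_{l\ne k}|v_l|$. This gives the first claim.

If $g(v)=0$, the polygon inequality gives planar unit vectors $u_l$ with $\sum_lv_lu_l=0$. Take $R$ to be their Gram matrix. If $g(v)>0$, choose signs with $\varepsilon_kv_k=|v_k|$ and $\varepsilon_lv_l=-|v_l|$ for $l\neq k$. For $R=\varepsilon\varepsilon'$ the distance is $|\varepsilon'v|/\sqrt s=g(v)/\sqrt s$. □

*Proof of Proposition 1.* (a) The first claim follows from Lemma 1. If the diagonal is constant, each diagonal entry is the largest in absolute value in its column. This gives the second claim.

(b) Write $R$ as the Gram matrix of unit vectors $u_l$. Then $R\Psi e_j=0$ means $(1-\varrho)u_j+\varrho\sum_lu_l=0$. This holds for $k\ge1$ indices exactly when their vectors all equal some $u$ and the remaining $s-k$ vectors sum to $-(k-1+1/\varrho)u$. A necessary condition is $k-1+1/\varrho\le s-k$. It is also sufficient: it forces $s-k\ge2$, and then every length in $[0,s-k]$ is attained by a sum of $s-k$ unit vectors.

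(c) Put $t=(\gamma-1)/(\gamma+1)$. The upper bound is an application of Wielandt's inequality. After rescaling $\Psi$, we may assume $\|I-\Psi\|_{\rm op}\le t$. Suppose $R=\sum_ax_ax_a'$ conceals $J$. Each $x=x_a$ lies in the range of $R$, so $\Psi x$ vanishes on $J$. Let $x_J$ be $x$ with the coordinates outside $J$ set to zero. Then

$$\|x_J\|^2=x'(I-\Psi)x_J\le t\|x\|\|x_J\|.$$

Thus $\|x_J\|^2\le t^2\|x\|^2$, and summing over $a$ gives $|J|\le t^2s$.

Conversely, let $|J|=k$ with $1\le k\le t^2s$. Let $Q$ be the reflection exchanging the unit vectors $\mathbf 1/\sqrt s$ and $\mathbf 1_J/\sqrt k$. The matrix $\Psi=I-\sqrt{k/s}\,Q$ is positive definite with condition number at most $\gamma$. It satisfies $\Psi\mathbf 1=\mathbf 1-\mathbf 1_J$, so $R=\mathbf 1\mathbf 1'$ conceals $J$.

(d) Let $|J|=s-r$ with $1\le r<s$. List $J$ last and put $Y=-\Psi_{JJ}^{-1}\Psi_{JJ^c}$. Then $R$ conceals $J$ exactly when its range lies in that of $\binom{I}{Y}$, that is, when $R=\binom IY A\binom IY'$ with $A\succeq0$. So $J$ is concealable exactly when some $r\times r$ correlation matrix $A$ satisfies $u_k'Au_k=1$ for all $s-r$ rows $u_k'$ of $Y$.

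Suppose $r<r_s$, so that $s-r>r(r-1)/2$. Fix the directions of the $u_k$. The equations place $(\|u_k\|^{-2})_k$ in an affine subspace of $\mathbb R^{s-r}$ of dimension at most $r(r-1)/2$. By Fubini's theorem, the admissible $Y$ form a null set. For fixed diagonal blocks, $Y$ is an invertible linear function of $\Psi_{JJ^c}$. Hence the corresponding $\Psi$ also form a null set.

Now let $r=r_s<s$; the case $r_s=s$ is already settled. Choose $s-r$ distinct pairs $\{a,b\}\subset[r]$ and take the rows to be $(e_a+e_b)'/\sqrt2$. Treat the corresponding entries $A_{ab}$ as unknowns and set the other off-diagonal entries to zero. The equations read $A_{ab}=0$, which is a nonsingular linear system. For nearby $Y$ it has a solution with $A$ close to $I$, and hence positive definite. Every $Y$ arises from a positive definite matrix, namely $\Psi=\begin{pmatrix}I+Y'Y&-Y'\\-Y&I\end{pmatrix}$. Thus $h(\Psi)\ge s-r_s$ on a nonempty open set. □

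### A.2 Lower bounds

**Lemma 2.** *Assume C1. Let $R$ be an $s\times s$ correlation matrix, and partition $[q]$ into nonempty groups $G_1,\dots,G_s$. Define $\Sigma\in\mathcal C(\kappa)$ by*

$$\Sigma_{ll'}=(1-\kappa)R_{jk}+\kappa1\{l=l'\},\qquad l\in G_j,\ l'\in G_k.$$

*Let $\beta=0$, and draw the $\pi(j)$ independently and uniformly from the $G_j$. Put $\delta_j=\operatorname{dist}(\Psi e_j,\ker R)$. If $|G_j|\ge2$, every selector satisfies*

$$P\big(\hat S\cap G_j\ne\{\pi(j)\}\big)\ge1-\frac{24L^2\,mn\kappa(n\kappa+\delta_j^2)+\log2}{\log|G_j|}.$$

*Proof.* Take $x$ independent of $z$, and consider one subject. Let $F$ be $n\times s$ with i.i.d. $N(0,R)$ rows. Let $W=(w_1,\dots,w_q)$ be an independent $n\times q$ standard Gaussian matrix. Generate column $l\in G_j$ of $Z$ as $\sqrt{1-\kappa}\,Fe_j+\sqrt\kappa\,w_l$, and reveal $F$ and $W$ to the selector.

Consider two placements $\pi_0,\pi_1$ that differ only at $j$. Their matrices of active covariates are $A_t=\sqrt{1-\kappa}\,F+\sqrt\kappa\,W_{\pi_t}$. Given $(F,W)$, the response is $N(0,V_t)$ with $V_t=I+A_t\Psi A_t'$.

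Put $v=\Psi e_j$ and $u=\sqrt\kappa\,(w_{\pi_1(j)}-w_{\pi_0(j)})$. Since $A_1-A_0=ue_j'$,

$$V_1-V_0=u(A_1v)'+(A_0v)u'.$$

The sum of the two conditional Kullback–Leibler divergences equals

$$\tfrac12\big\|V_0^{-1/2}(V_1-V_0)V_1^{-1/2}\big\|_F^2\le\|u\|^2\sum_{t=0,1}\big\|V_t^{-1/2}A_tv\big\|^2, \tag{4}$$

where the inequality uses $V_t\succeq I$.

Let $\bar v$ be the orthogonal projection of $v$ on $\ker R$. Then $F\bar v=0$ almost surely, and $\|\bar v\|\le L$. Also $A_t'V_t^{-1}A_t\preceq\Psi^{-1}\preceq LI$. Splitting $v=(v-\bar v)+\bar v$ gives

$$\big\|V_t^{-1/2}A_tv\big\|^2\le2L\delta_j^2+2\kappa\|W_{\pi_t}\bar v\|^2.$$

We have $E\|u\|^2=2n\kappa$. By the Cauchy–Schwarz inequality,

$$E\|u\|^2\|W_{\pi_t}\bar v\|^2\le2\kappa L^2n(n+2)\le6\kappa L^2n^2.$$

The expectation of (4) is therefore at most $8Ln\kappa\delta_j^2+24L^2n^2\kappa^2\le24L^2n\kappa(n\kappa+\delta_j^2)$.

Divergences add over subjects. Condition on $\pi(k)$ for $k\ne j$ and apply Fano's inequality, bounding the mutual information by the largest pairwise divergence. □

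*Proof of Proposition 2.* Let $V_0\succeq I$ be the conditional covariance of $y_i$ when effect $j$ is absent. Under $D=\Psi$ the covariance is $V_0+aa'/\Psi_{jj}$, where $a=Z_iv\sim N(0,\kappa\|v\|^2I_n)$. The conditional divergence from the model without the effect is

$$\tfrac12\{t-\log(1+t)\}\le t^2/4,\qquad t=a'V_0^{-1}a/\Psi_{jj}\le\|a\|^2/\Psi_{jj}.$$

The total divergence is thus at most $m\kappa^2n(n+2)\|v\|^4/(4\Psi_{jj}^2)$. Pinsker's inequality finishes the proof. □

### A.3 Analysis of the selector

Write $x'\beta=z'\mu+\zeta$, with $\zeta$ Gaussian and independent of $z$. Each observation on subject $i$ then has the form

$$y=z'a_i+e,\qquad a_i=\mu+b_i,\qquad e\sim N(0,\tau^2),$$

where $e$ is independent of $(z,a_i)$ and $\tau^2+\mu'\Sigma\mu\le1+L$. Put

$$\rho_i=\tau^2+(a_i-\hat a_i)'\Sigma(a_i-\hat a_i),\qquad \rho_i^0=\tau^2+a_i'\Sigma a_i.$$

Since $\operatorname{tr}(\Sigma D)\le Ls$, we have $E(\rho_i^0)^2\le Cs^2$.

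The hypotheses of Theorem 3 ensure that $B\ge2$, that $\nu\ge1$, and that $Bn\ge2q+6$ when $\Sigma$ is estimated. We use the following consequence of Hoeffding's inequality.

> (∗) Among at most $K$ independent events, each of probability at most $0.02$, more than $K/10$ occur with probability at most $e^{-K/100}$.

**Lemma 3.** *With probability at least $1-2e^{-K/100}$, the bound $|\rho|_2\le C\omega$ holds in at least $0.8K$ main blocks.*

*Proof.* If $n<54s$, then $\rho=\rho^0$, and the claim follows from Markov's inequality and (∗).

Suppose $n\ge54s$, so that $n_0\ge18s$. Fix $T$, and define $\rho_{i,T}$ like $\rho_i$ with $\hat a_{i,T}$ in place of $\hat a_i$. Given $a_i$, the regression of $y$ on $z_T$ is a Gaussian linear model with some residual variance $\sigma_{i,T}^2$. The standard distribution theory of least squares with a Gaussian design gives

$$\rho_{i,T}=\sigma_{i,T}^2\Big(1+\frac{\chi^2_s}{\chi^2_{n_0-s+1}}\Big),\qquad r_{i,T}=\sigma_{i,T}^2\frac{\chi^2_{n_0-s}}{n_0},$$

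with three independent chi-square variables. In particular, the ratios $U_{i,T}=\rho_{i,T}/r_{i,T}$ are i.i.d. over $i$.

For integers $\ell\ge1$ we have $E(\chi_d^2)^\ell\le(d+2\ell)^\ell$, and $E(\chi_d^2)^{-\ell}\le(d-2\ell)^{-\ell}$ if $d>2\ell$. Taking $\ell=4s$ gives

$$(EU_{i,T}^\ell)^{1/\ell}\le\Big(1+\frac{9s}{n_0-9s}\Big)\frac{n_0}{n_0-9s}\le4.$$

Since $|U_{\cdot,T}|_4\le|U_{\cdot,T}|_\ell$, a given block has $|U_{\cdot,T}|_4>4e^{10}$ with probability at most $e^{-40s}$. The probability that this happens in more than $K/10$ blocks for some $T$ is at most $q^s2^Ke^{-4sK}\le e^{-K}$.

For $T=S$, the term $z'b_i$ is a function of $z_S$. Hence $\sigma_{i,S}^2\le1+L$ and $Er_{i,S}^4\le C$. By Markov's inequality and (∗), with probability at least $1-e^{-K/100}$ we have $|r_{\cdot,S}|_4\le C$ in at least $0.9K$ blocks. By the choice of $\hat T$, the same then holds for $\hat T$. Finally, $|\rho|_2\le|U_{\cdot,\hat T}|_4\,|r_{\cdot,\hat T}|_4$. □

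**Lemma 4.** *There is a constant $C_0$, depending only on $L$, such that with probability at least $1-q^{-2}$, for all $j,k$,*

$$|M_j-D_{jj}|\le C_0\nu/\sqrt B,\qquad |M_{jk}-(\Sigma D)_{kj}|\le C_0\sqrt{s\nu/B}.$$

*Proof.* Fix $j$ and $k$. We control the random effects, the estimate of $\Sigma^{-1}$, and the remaining noise in turn.

*Random effects.* Put $f_i=b_{ij}$ and $\varphi_i=(\Sigma b_i)_k$. These are centered and jointly Gaussian, with covariance $(\Sigma D)_{kj}$. Their variances are $D_{jj}\le L$ and $(\Sigma D\Sigma)_{kk}\le L\sum_{l\in S}\Sigma_{kl}^2\le Ls$. By Markov's and Chebyshev's inequalities, each block satisfies, with probability at least $0.98$,

$$\begin{gathered}|f|_4\le C,\qquad|\varphi|_4\le C\sqrt s,\qquad|\rho^0|_2\le Cs,\\ |\langle f,f\rangle-D_{jj}|\le C/\sqrt B,\qquad|\langle f,\varphi\rangle-(\Sigma D)_{kj}|\le C\sqrt{s/B}.\end{gathered} \tag{5}$$

By (∗), at most $K/10$ blocks violate (5), except with probability $e^{-K/100}$. Call a block *good* if it satisfies (5) and the bound of Lemma 3.

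Now condition on all the $b_i$ and on all parts with $t=0$. This fixes the pilot fits and the good blocks. The remaining data are independent across blocks. Consider one good block.

*The estimate of $\Sigma^{-1}$.* Put $\Omega=\Sigma^{-1}$, $o=\hat\Omega e_j$, and

$$\Delta_i=(o-\Omega e_j)'\Sigma(a_i-\hat a_i).$$

When $\Sigma$ is estimated, let $N_0=Bn$. The inverse Wishart moment formulas (von Rosen, 1988) give $Eo=\Omega e_j$ and, for fixed $w\in\mathbb R^q$,

$$\operatorname{Var}(o'w)=\frac{(N_0-q+1)(w'\Omega e_j)^2+(N_0-q-1)\Omega_{jj}\,w'\Omega w}{(N_0-q)(N_0-q-3)}\le\frac{4\,w'\Omega w}{\kappa N_0}.$$

Here we used $\Omega_{jj}\le1/\kappa$ and $N_0\ge2q+6$. It follows that $E\,o'\Sigma o\le3/\kappa$ and $E\Delta_i^2\le4\rho_i/(\kappa Bn)$. So, with probability at least $0.99$,

$$o'\Sigma o\le C/\kappa,\qquad|\Delta|_2^2\le C\nu/B,\qquad|\Delta|_4^2\le\sqrt B\,|\Delta|_2^2\le C\nu. \tag{6}$$

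When $\Sigma$ is known, (6) is immediate. Condition also on $o$, and assume (6).

*The remaining noise.* The conditional means of $\xi_i^{(t)}$ and $\eta_i$ are

$$\bar\xi_i=\mu_j+f_i+\Delta_i,\qquad\bar\eta_i=(\Sigma\mu)_k+\varphi_i.$$

Sample covariances are unaffected by constant shifts, and $|\langle u,u'\rangle|\le2|u|_2|u'|_2$. Hence (5) and (6) give

$$|\langle\bar\xi,\bar\xi\rangle-D_{jj}|\le C\nu/\sqrt B,\qquad|\langle\bar\xi,\bar\eta\rangle-(\Sigma D)_{kj}|\le C\sqrt{s\nu/B}. \tag{7}$$

A product of two centered jointly Gaussian variables has variance at most twice the product of their variances. The conditional variances $\alpha_i$ of $\xi_i^{(t)}$ and $\alpha_i^*$ of $\eta_i$ therefore satisfy $\alpha_i\le2\,o'\Sigma o\,\rho_i/n_0$ and $\alpha_i^*\le2\rho_i^0$. As $n_0\ge n/5$, we get

$$|\alpha|_2\le C\nu,\qquad |\alpha^*|_2\le Cs.$$

Let $P=I-\mathbf 1\mathbf 1'/B$. Then $|Pu|_4\le2|u|_4$, so $|P\bar\xi|_4^2\le C\nu$ and $|P\bar\eta|_4^2\le Cs$. The matrix $(P_{ii'}^2)$ is symmetric and nonnegative with row sums at most one, so its operator norm is at most one. The $2B$ variables $\xi_i^{(1)},\eta_i$ are conditionally independent. Therefore

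$$\begin{aligned}E\big(\langle\xi^{(1)},\eta\rangle-\langle\bar\xi,\bar\eta\rangle\big)^2&=\frac{\sum_i(P\bar\xi)_i^2\alpha_i^*+\sum_i(P\bar\eta)_i^2\alpha_i+\sum_{i,i'}P_{ii'}^2\alpha_i\alpha_{i'}^*}{(B-1)^2}\\&\le\frac4B\Big(|P\bar\xi|_4^2|\alpha^*|_2+|P\bar\eta|_4^2|\alpha|_2+|\alpha|_2|\alpha^*|_2\Big)\le\frac{Cs\nu}B.\end{aligned}$$

The same calculation with $\xi^{(2)}$ in place of $\eta$ gives the bound $C\nu^2/B$.

*Medians.* Combine these bounds with (7) and Chebyshev's inequality, and allow for the failure of (6). For large $C_0$, both statistics of a good block lie within the stated tolerances with conditional probability at least $0.98$. By (∗), at most $K/10$ good blocks fail, except with probability $e^{-K/100}$.

Outside the exceptional events, at most $0.2K+0.1K+0.1K<K/2$ blocks are either not good or fail. Both medians then obey the stated bounds. A union bound over $j,k$ bounds the total exceptional probability by $(2+2q^2)e^{-K/100}\le q^{-2}$. □

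### A.4 Proofs of the theorems

*Proof of Theorem 3.* Work on the event of Lemma 4. If $l\notin S$, then $De_l=0$, so $l$ is not selected.

If $l=\pi(j)$, then $D_{ll}\ge1/L$ and $\|\Sigma De_l\|_\infty\ge\|R_\pi\Psi e_j\|_\infty$. So $l$ is selected whenever

$$B>4C_0^2L^2\nu^2\qquad\text{or}\qquad B\,\|R_\pi\Psi e_j\|_\infty^2>4C_0^2s\nu.$$

Since $B\ge m/(4K)$, condition (3) with a large enough constant implies one of these inequalities. □

*Proof of Theorem 1.* For the lower bound, choose $j$ attaining $g(\Psi)$. By Lemma 1, choose $R$ with $\delta_j^2=g(\Psi)^2/s$. Apply Lemma 2 with $|G_j|=q-s+1$ and all other groups of size one. By C2, $|G_j|\ge16$ and $\log|G_j|\ge\frac45\log q$. If $m\le\log q/(120L^2\theta)$, the error probability is at least $1-\frac14-\frac14=\frac12$.

For the upper bound, Lemma 1 gives $\|R_\pi\Psi e_j\|_\infty\ge g(\Psi)$ for every $j$ and every design. The maximum in (3) is therefore at least $\theta/(2\omega^2)$. Also $\theta\le1+L^2$, so $m\ge C\omega^2\log q/\theta$ implies the required lower bound on $m/\log q$. Theorem 3 now gives $\mathcal E_m\le q^{-2}\le1/4$. □

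*Proof of Theorem 2.* For the lower bounds, apply Lemma 2 with all groups of size at least $\lfloor q/s\rfloor$, so that $\log|G_j|\sim\log q$. Note that

$$|\hat S\triangle S|\ge\sum_j1\{\hat S\cap G_j\ne\{\pi(j)\}\}.$$

In the first regime, take any $R$. Since $\delta_j\le L$, all $s$ indicators have expectation tending to one. The choice $\hat S=\emptyset$ attains the resulting bound $s$.

In the second regime, take an $R$ that conceals a set of size $h(\Psi)$. For $j$ in that set $\delta_j=0$, and the corresponding indicator has expectation tending to one. Hence $\liminf\mathcal H_m\ge h(\Psi)$.

For the matching upper bound, define

$$c_\Psi=\min_{|J|=h(\Psi)+1}\ \min_R\ \max_{j\in J}\|R\Psi e_j\|_\infty,$$

where $R$ ranges over the $s\times s$ correlation matrices. That set is compact and no such $J$ is concealable, so $c_\Psi>0$. For every $\Sigma$ and $\pi$, at most $h(\Psi)$ indices have $\|R_\pi\Psi e_j\|_\infty<c_\Psi$. Since $\omega\le s$ and $mn\kappa/\log q\to\infty$, all other indices eventually satisfy (3), uniformly in $\Sigma$ and $\pi$. The loss never exceeds $q$, so Theorem 3 gives $\mathcal H_m\le h(\Psi)+q^{-1}$ eventually.

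In the third regime every index eventually satisfies (3) through its first term, and $\mathcal H_m\le q^{-1}$. □

## References

M. Ahn, H. H. Zhang, and W. Lu. Moment-based method for random effects selection in linear mixed models. *Statistica Sinica*, 22:1539–1562, 2012.

H. D. Bondell, A. Krishna, and S. K. Ghosh. Joint variable selection for fixed and random effects in linear mixed-effects models. *Biometrics*, 66:1069–1077, 2010.

Y. Chen, Y. Wang, and G. Yu. Moment-based selection of multiresponse linear mixed-effects models. arXiv:2607.01971, 2026.

C. Delorme and S. Poljak. Combinatorial properties and the complexity of a max-cut approximation. *European Journal of Combinatorics*, 14:313–333, 1993.

Y. Fan and R. Li. Variable selection in linear mixed effects models. *Annals of Statistics*, 40:2043–2068, 2012.

M. Gao and B. Aragam. Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990, 2025.

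P. Hermann and H. Holzmann. Bounded support in linear random coefficient models: Identification and variable selection. arXiv:2107.03245, 2021.

J. G. Ibrahim, H. Zhu, R. I. Garcia, and R. Guo. Fixed and random effects selection in mixed effects models. *Biometrics*, 67:495–503, 2011.

W. Ledermann. On a problem concerning matrices with variable diagonal elements. *Proceedings of the Royal Society of Edinburgh*, 60:1–17, 1940.

A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

L. Ramesh, C. R. Murthy, and H. Tyagi. Sample-measurement tradeoff in support recovery under a subgaussian prior. arXiv:1912.11247, 2019.

J. Saunderson, V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. arXiv:1204.1220, 2012.

J. Sidi, Y. Ritov, and L. Ungar. Regularization and classification of linear mixed models via the Elastic Net penalty with application to the Good Judgment Project. Manuscript, 2017.

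D. von Rosen. Moments for the inverted Wishart distribution. *Scandinavian Journal of Statistics*, 15:97–109, 1988.

M. J. Wainwright. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Transactions on Information Theory*, 55:5728–5741, 2009.

C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B*, 76:217–242, 2014.
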